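# Liveness Synthesis with Data: A Dichotomy for Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study liveness synthesis for recursive programs that have a global variable over a fixed data domain. A domain is any transition system with finitely many actions and tests. Both players may use all of them, and the objective is a parity condition. We determine exactly for which domains the problem is decidable. If the reachable values fall into finitely many bisimulation classes, it is EXPTIME-complete by known results. For every other domain, we show that it is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard. This needs no way to copy, reset, or compare values, and no assumption on branching or computability. For domains of bounded branching, we obtain undecidability already for safety objectives. The method also applies to specifications: if a language of infinite words is both $F_\sigma$ and $G_\delta$, then synthesis with this language and its complement as objectives is decidable exactly when the language is $\omega$-regular.

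## 1 Introduction

Algorithms for recursive programs usually deal with data by removing it. In trace abstraction [12], which was carried over to games in [14], a refinement loop replaces the data by increasingly precise finite automata. Each resulting problem goes to a solver that knows only about control. Meyer, Muskalla, and Neumann [18] provide such a solver for the *liveness synthesis problem (LSP)*. They summarize procedures by Boolean formulas and assemble the summaries into a finite parity game. Their solver always terminates, but the loop around it may not. This raises the question of which kinds of data could be built into the solver, so that no loop is needed.

One might expect a rich answer. Without recursion, games are decidable over a counter, over a stack [25], and over any domain with a decidable monadic theory. Without a second player, reachability for recursive programs is decidable over reversal-bounded counters [15]. The known undecidability proofs for recursive games exploit the arithmetic of a particular storage. They say nothing about weaker data, such as a clock that can only advance and be tested against a sparse set, or a variable whose updates seem too nondeterministic to count with.

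Our contribution is a complete answer (Theorem 2). We take a data domain to be an arbitrary transition system with finitely many actions and tests, and we give both players of a pushdown parity game access to one global variable over it. *Synthesis is decidable if and only if the domain is finite up to bisimilarity.* In all other cases it is $\Sigma^1_1$-hard and $\Pi^1_1$-hard. Over such a domain, every sound refinement loop therefore fails on some realizable instance and on some unrealizable one.

The difficulty is that a play sees only one data value at a time and may be unable to return to an earlier one. We therefore compute with *predicates*, that is, sets of values. The call stack acts as a straight-line program over a fixed number of predicate registers. If these registers can take infinitely many different contents, the game can count (Section 3).

The main step is to produce infinitely many contents in every infinite domain (Section 4). There are infinitely many modal formulas to choose from, but evaluating them in the obvious way needs more and more registers. We replace them by one recursive function that maps a predicate to the next one in a canonical enumeration. This works inside strongly connected components. To pass from one component to another, the function runs register programs that call the function itself further down.

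There are two extensions. For domains of bounded branching, safety objectives suffice for undecidability, and so does the winning condition of [18] (Section 5). For a specification that is both $F_\sigma$ and $G_\delta$ and may be used together with its complement, decidability is equivalent to $\omega$-regularity (Section 6).

**Related Work.** Pushdown parity games were solved by Walukiewicz [25]. They become undecidable with an energy objective [1] or a mean-payoff objective [8]. Muskalla [22] classifies reachability games over the storage mechanisms given by graph monoids, and finds essentially only pushdowns to be decidable. Sağlam and Zetzsche [23] classify a one-sided variant for the same family. These results concern specific kinds of storage, whereas ours covers all domains. It does not subsume the one-sided results, since our players have equal access to the data.

Closest in generality is the theorem of Zetzsche, Kuske, and Lohrey [26] that any non-regular language generates the arithmetical hierarchy under Boolean operations and rational transductions. Bojańczyk et al. [6] prove a version for infinite words. Those operations can combine many evaluations of the language, while a play has only one pass over the data.

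Recursion over predicates underlies fixpoint logic with chop, whose model checking problem is undecidable for context-free processes [21, 16]. Predicates serve as numbers in the lower bounds of [3]. Our enumeration adapts the natural chains that Urzyczyn [24] used for recursive programs with several variables and equality, see also [11]. Our races resemble stage comparison [20]. Section 5 uses Barrington's commutator argument [4] and the idea of computing in occupied registers [5, 9].

## 2 Recursive Programs with Data

A *data domain* $\mathcal D$ consists of a set $D$ of values, an initial value $d_0$, a relation $\to_a$ on $D$ for each *action* $a$ in a finite set $\Sigma$, and finitely many *tests* $P\subseteq D$. We write ${\downarrow}d$ for the set of values reachable from $d$, including $d$, and assume $D={\downarrow}d_0$. A set $B\subseteq D$ is *closed* if ${\downarrow}d\subseteq B$ for all $d\in B$.

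A *bisimulation* is a relation on $D$ such that related values pass the same tests and can match each other's $a$-steps, again reaching related values. The domain is *essentially finite* if bisimilarity has finitely many classes.

**Example 1.** The domain $\mathcal D_{ex}$ has values $\mathbb N$, initial value $0$, one action that adds $1$, and one test $P=\{n!\mid n\in\mathbb N\}$. It is not essentially finite, as $P$ is not ultimately periodic. Its monadic theory is decidable [10], and hence so are parity games over $\mathcal D_{ex}$ without a stack.

A *program* has finitely many control states, each with a priority in $\mathbb N$ and each owned by one of the players *prover* and *refuter*. It also has an initial state $q_0$, a finite stack alphabet with a bottom symbol $\bot$ that is never removed, and finitely many rules
$$qA\xrightarrow{\ \mathit{cmd}\ }q'\eta .$$
The command is an action $a$, a guard $P?$ or $\neg P?$, or $\mathit{skip}$. In a position $(q,A\gamma,d)$, the owner of $q$ picks such a rule and moves to $(q',\eta\gamma,d')$. For an action $a$, she chooses $d'$ with $d\to_a d'$. Otherwise $d'=d$, and the guard, if there is one, has to hold for $d$.

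A player who cannot move loses. Prover wins an infinite play if the largest priority that occurs infinitely often is even. These games are determined [17]. A Büchi specification can be determinized and moved into the control states, so priorities lose no generality as far as decidability is concerned. As in [25], the priorities judge all infinite plays. The convention of [18] for calls that never return is treated in Section 5.

The problem $\mathrm{LSP}(\mathcal D)$ asks whether prover wins a given program from $(q_0,\bot,d_0)$.

**Theorem 2.** *If $\mathcal D$ is essentially finite, then $\mathrm{LSP}(\mathcal D)$ is EXPTIME-complete. Otherwise, it is $\Sigma^1_1$-hard and $\Pi^1_1$-hard under many-one reductions.*

Positions that differ only by bisimilar values have the same winner, since a strategy can be copied move by move. Up to the end of Section 5, we therefore assume that the domain is *reduced*: distinct values are not bisimilar. A finite domain can be stored in the control states, so the first statement is Walukiewicz's theorem [25]. The second follows from Propositions 5 and 7 below.

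## 3 From Predicates to Counters

A *predicate* is a subset of $D$. We use logical notation for Boolean operations on predicates, with $\oplus$ for symmetric difference. The predicate $\Diamond_aX$ contains the values with an $a$-successor in $X$. The predicate $\Diamond^*X$ contains those that can reach $X$, and $\Box^*X=\neg\Diamond^*\neg X$.

A $k$-ary *procedure* is a program with additional exit states $1^+,1^-,\dots,k^+,k^-$. Given predicates $\bar X=(X_1,\dots,X_k)$, a play ends when it reaches an exit, say with value $d$. Prover wins at $i^+$ iff $d\in X_i$, and at $i^-$ iff $d\notin X_i$. The procedure defines the operation
$$f(\bar X)=\{d\mid \text{prover wins from }(q_0,\bot,d)\}.$$
We call such operations *definable*.

**Lemma 3.** *Projections, tests, the constant $D$, and the operations $\vee$, $\Diamond_a$, $\Diamond^*$ are definable. Definable operations are closed under complement and composition.*

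A *machine* has $k$ registers that hold predicates, and a finite set $\Delta$ of instructions. An instruction $A$ is a map $f_A$ on $k$-tuples whose components are definable. A word over $\Delta$ is executed from left to right. The *orbit* of the machine is the set of tuples that can be obtained from the tuple $\bar\emptyset$ of empty registers.

A program can execute an instruction by merely pushing it. The work is done later, when a register is queried.

**Lemma 4.** *For every machine there is a program with states $i^+,i^-$ for each register $i$ such that the following holds. Let $X$ be the content of register $i$ after executing $A_1\cdots A_n$ on $\bar\emptyset$. Prover wins from $(i^+,A_n\cdots A_1\bot,d)$ iff $d\in X$, and from $(i^-,A_n\cdots A_1\bot,d)$ iff $d\notin X$.*

As long as the program only pushes, the data value remains $d_0$. From there, equality of two predicates can be queried, since $X=Y$ iff $d_0\notin\Diamond^*(X\oplus Y)$.

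We let a tuple in the orbit represent the length of a shortest word that produces it. To compare two such numbers, the players race: each builds one of the two tuples, one instruction per round.

**Proposition 5.** *If some machine over $\mathcal D$ has an infinite orbit, then $\mathrm{LSP}(\mathcal D)$ is $\Sigma^1_1$-hard and $\Pi^1_1$-hard.*

**Example 6.** Over $\mathcal D_{ex}$, the instructions $X:=P$ and $X:=\Diamond_aX$ produce all left shifts of $P$. These are pairwise distinct, so $\mathrm{LSP}(\mathcal D_{ex})$ is undecidable.

## 4 From Infinite Domains to Infinite Orbits

Sequences of modalities as in Example 6 do not suffice for nondeterministic domains, where different values may have the same traces. This section treats the general case.

**Proposition 7.** *Over every infinite reduced domain, some machine has an infinite orbit.*

### 4.1 Recursive Equations

We describe procedures by equations over *partial predicates*, which assign $1$, $0$, or *undefined* to each value. Negation exchanges $1$ and $0$. A disjunction, finite or infinite, is $1$ if some member is $1$, is $0$ if all members are $0$, and is undefined otherwise. The operation $\Diamond_a$ is the disjunction over all $a$-successors.

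Terms are built from variables, tests, $D$, $\neg$, $\vee$, $\Diamond_a$, and function symbols. The conditional "if $c$ then $s$ else $t$" abbreviates $(c\wedge s)\vee(\neg c\wedge t)$. It is defined wherever $c$ and the selected branch are.

A *system* has finitely many function symbols, each with one equation of the form
$$F(\bar X)=t(\bar X)\qquad\text{or}\qquad F(\bar X)=\bigvee_{w\in\Delta^*}t(\bar s_w(\bar X)).$$
In the second form, a *search*, $\Delta$ is a finite alphabet and each $\bar s_A$ with $A\in\Delta$ is a tuple of terms. We put $\bar s_\varepsilon(\bar X)=\bar X$ and $\bar s_{wA}(\bar X)=\bar s_A(\bar s_w(\bar X))$. For instance, $\Diamond^*$ is given by a search.

All constructs, including negation, are monotonic in the order "is less defined than". Hence every system has a least solution, obtained by transfinite iteration from the nowhere defined functions. We identify function symbols with their meaning in this solution.

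**Lemma 8.** *For each function $F$ of a system, there is a procedure that depends only on the equations and defines an operation $\widehat F$ with the following property. For total arguments $\bar X$, the predicate $\widehat F(\bar X)$ agrees with $F(\bar X)$ wherever the latter is defined.*

### 4.2 Enumerating Predicates

We construct a function $\mathit{next}(B,\bar Y,X)$ that enumerates predicates on the values outside a closed set $B$. The parameters $B$ and $\bar Y$ are total. They are passed along in all equations of this subsection and omitted from the notation.

Information about $B$ comes from *probes*. These are given by a finite ordered alphabet $\Delta$ and tuples of terms $\bar s_A(\bar r)$. The terms may use $\bar Y$, and they may call $\mathit{next}$ with parameters of their own. The probe $V_w$ is the first component of $\bar s_w(\bar\emptyset)$.

Let $f_1,\dots,f_m$ list the following terms in $U$ and $U'$, for all actions $a$ and tests $P$:
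$$\neg B\wedge\neg(U\wedge U'),\qquad \neg B\wedge\Diamond_aU,\qquad \neg B\wedge P .$$
We also put $g_a(\bar r)=\neg B\wedge\Diamond_a(B\wedge r_1)$.

Fix $x\notin B$ and let $R={\downarrow}x\setminus B$. Assume that all probes are defined on $B$. The *chain of $R$* is the following sequence of subsets of $R$. It starts with $c_0=\emptyset$. The *candidates of stage $n$* are, in this order,

- the sets $R\cap f_l(c_i,c_j)$ with $i,j\le n$, ordered lexicographically by $(i,j,l)$;
- the sets $E_{a,w}=R\cap\Diamond_a(B\wedge V_w)$, ordered by $a$ and then length-lexicographically by $w$.

We let $c_{n+1}$ be the first candidate that is not among $c_0,\dots,c_n$. If there is none, the chain *stops*, and $c_{n+1}=c_n$.

The equations follow this definition. They recompute earlier members of the chain instead of storing them. Write $U\equiv U'$ for $\neg\Diamond^*(\neg B\wedge(U\oplus U'))$, and let
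$$\begin{aligned}
\mathit{In}(C,U,X)&=(C\equiv U)\vee\big(\neg(U\equiv X)\wedge\mathit{In}(C,\mathit{next}(U),X)\big),\\
\mathit{New}(C,X)&=\neg\mathit{In}(C,\emptyset,X),\\
\mathit{next}(X)&=\neg B\wedge\mathit{Try}(\emptyset,\emptyset,X).
\end{aligned}$$
The function $\mathit{Try}(U,U',X)$ is a nested conditional that selects the first applicable case:

1. for $l=1,\dots,m$: if $\mathit{New}(f_l(U,U'),X)$, then $f_l(U,U')$;
2. if $\neg(U'\equiv X)$, then $\mathit{Try}(U,\mathit{next}(U'),X)$;
3. if $\neg(U\equiv X)$, then $\mathit{Try}(\mathit{next}(U),\emptyset,X)$;
4. for each $a$ in turn: if $\bigvee_w\mathit{New}(g_a(\bar s_w(\bar\emptyset)),X)$, then $\mathit{Least}_{a,=}(\bar\emptyset,\bar\emptyset,X)$;
5. otherwise $X$.

The function $\mathit{Least}$ finds the least suitable word by a race. Two words grow in lockstep, and $o\in\{<,=,>\}$ records how they compare. The cases of $\mathit{Least}_{a,o}(\bar r,\bar r',X)$ are:

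1. if $\mathit{New}(g_a(\bar r),X)$, and moreover $o$ is not $>$ or $\neg\mathit{New}(g_a(\bar r'),X)$, then $g_a(\bar r)$;
2. if $\mathit{New}(g_a(\bar r'),X)$, then $g_a(\bar r')$;
3. otherwise $\bigvee_{A}\bigwedge_{A'}\mathit{Least}_{a,o'}(\bar s_A(\bar r),\bar s_{A'}(\bar r'),X)$.

Here, $o'$ is the result of comparing $A$ with $A'$ if $o$ is $=$, and is $o$ otherwise.

The comparison $\equiv$ only inspects reachable values, so different members of $R$ may disagree about its outcome. We call stage $n$ *uniform* if this does not happen. Formally, let $c$ be a candidate of stage $n$ or one of $c_0,\dots,c_n$, and let $c\neq c_i$ with $i\le n$. Then we require that every $y\in R$ can reach $c\oplus c_i$. If $R$ is strongly connected, all stages are uniform.

A partial predicate *represents* $c\subseteq R$ if it is defined on ${\downarrow}x$ and coincides there with $c$.

**Lemma 9.**
1. *If stages $0,\dots,n$ are uniform and $X$ represents $c_n$, then $\mathit{next}(X)$ represents $c_{n+1}$.*
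2. *Assume that for each $g\in B$, some probe coincides with $\{g\}$ on $B$. If the chain stops, then $R$ is finite and every singleton subset of $R$ occurs in the chain.*

### 4.3 Two Kinds of Domains

Call a value $d$ *small* if ${\downarrow}d$ is finite. If there are only finitely many small values, we take them for $B$. No chain can stop then, and by moving deep enough into the domain we can make any number of stages uniform.

**Lemma 10.** *If an infinite reduced domain has finitely many small values, some machine has an infinite orbit.*

Otherwise, there are arbitrarily large finite closed sets. We show that a single machine can isolate each value of each of them. It works upwards through the strongly connected components, and the words that isolate lower values serve as probes for higher ones. Nested subcomputations keep their intermediate results on disjoint layers of the domain, so one register holds all of these results.

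**Lemma 11.** *Over every reduced domain, there is a machine with a register $V$ and the following property. For every finite closed set $H$ and every $e\in H$, some tuple in the orbit satisfies $V\cap H=\{e\}$.*

The orbit of this machine has at least $|H|$ elements for every finite closed $H$. Together, the two lemmas prove Proposition 7.

## 5 Safety Synthesis

The preceding proof uses the priorities to stop both players from searching forever. In a safety game, one of the players may do so without losing. The same holds in the $\omega$-context-free games of [18], where prover wins if a call never returns.

We recall these games. The players own the non-terminals of a grammar, and the owner of the leftmost non-terminal chooses the next production. Refuter wins a play iff it visits infinitely many sentential forms $wX$ with $w$ terminal and derives an infinite word that a given Büchi automaton rejects. To play *over $\mathcal D$*, we attach to every production a command that is executed as part of the move.

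A domain has *bounded branching* if, for some $b$, every value has at most $b$ successors per action up to bisimilarity. All deterministic domains qualify.

**Theorem 12.** *Let $\mathcal D$ have bounded branching and not be essentially finite. Then $\mathrm{LSP}(\mathcal D)$ is undecidable already for programs with a single priority, whether it is even or odd. The winner of $\omega$-context-free games over $\mathcal D$ is undecidable as well.*

The proof replaces recursion by reversible computation. A *modal term* is a term without function symbols, and a *modal predicate* is the value of a modal term without variables.

**Lemma 13.** *Over a reduced domain of bounded branching, there is a machine whose instructions are given by modal terms and which can produce every modal predicate in a fixed register.*

## 6 Non-Regular Specifications

Instead of adding data to the program, one may try to strengthen the specification. Fix a Borel set $W\subseteq\Sigma^\omega$. We consider programs without tests whose actions append letters to an output word. Each priority is labeled *win*, *lose*, $W$, or *not $W$*. An infinite play is judged by applying the label of its largest recurring priority to its output. A finite output counts as not in $W$. Let $\mathrm{LSP}(W)$ be the problem of deciding whether prover wins such a program.

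**Theorem 14.** *Let $W$ be both $F_\sigma$ and $G_\delta$. If $W$ is $\omega$-regular, then $\mathrm{LSP}(W)$ is decidable. Otherwise, it is $\Sigma^1_1$-hard and $\Pi^1_1$-hard.*

The theorem covers all Boolean combinations of safety properties. Its proof lets a machine carry out Hausdorff's decomposition of $W$ into differences of closed sets. We make no claim for higher Borel classes, where non-regular boundedness conditions with decidable pushdown games are known [7].

## A Details on Section 3

We repeatedly use that removing a finite prefix from a play does not change its winner. By determinacy, an exit may therefore be replaced by a move to any position with the same winner.

**Proof of Lemma 3.** For projections, tests, $D$, $\vee$, and $\Diamond_a$, a single move of prover suffices. For $\Diamond^*$, she executes actions in a state of priority $1$ until she exits.

The *dual* of a procedure exchanges the owners, adds $1$ to all priorities, and exchanges $i^+$ with $i^-$. By determinacy, it defines the complement. For $f(g_1,\dots,g_k)$, run the procedure for $f$. At exit $i^+$, clear the stack and start the procedure for $g_i$. At exit $i^-$, do the same with its dual. ∎

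**Proof of Lemma 4.** With $\bot$ on top, refuter wins in state $i^+$ and prover wins in state $i^-$. With an instruction $A$ on top, state $i^+$ replaces $A$ by a private bottom symbol and starts a private copy of the procedure for component $i$ of $f_A$. State $i^-$ does the same with the dual. When the copy reaches an exit $j^\pm$, the program pops everything up to and including the private bottom symbol and enters its own state $j^\pm$. The statement follows by induction on $n$. ∎

**Proof of Proposition 5.** For a tuple $s$ in the orbit, let $\|s\|$ be the length of a shortest word producing it. The shortest words form an infinite, finitely branching tree. By König's lemma, there are tuples $u_0,u_1,\dots$ with $\|u_n\|=n$ such that each arises from the previous one by a single instruction.

We form a larger machine that holds five tuples $z_1,z_2,u,v,v'$ and one further register. It can reset a tuple, copy one tuple to another, and apply any $f_A$ to a tuple. It can also set the further register to $\neg\Diamond^*\bigvee_i(s_i\oplus t_i)$, where $s$ and $t$ are among the five tuples and $\bar\emptyset$.

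The main part of our program only pushes instructions of this machine, so the data value stays $d_0$. When a player *claims* $s=t$, the program pushes the comparison and queries the further register by Lemma 4. It chooses the sign of the query so that the claimant wins iff $s=t$.

*Comparing numbers.* The race for $\|s\|<\|t\|$ resets $v$ and $v'$ and proceeds in rounds $0,1,\dots$ In each round, refuter may first claim $v'=t$. Then prover may claim $v=s$. If neither does, prover applies an instruction to $v$ and refuter applies one to $v'$.

If $\|s\|<\|t\|$, prover follows a shortest word for $s$ and makes a true claim in round $\|s\|$. Every claim of refuter up to that round is false. If $\|s\|\ge\|t\|$, refuter wins in round $\|t\|$ in the same way.

Let $\mathit{succ}(s,t)$ state that $t=f_A(s)$ for some $A$ and that $\|s\|<\|t\|$. It implies $\|t\|=\|s\|+1$, and it holds for $(u_n,u_{n+1})$. To check it, refuter picks a conjunct. For the first, prover copies $s$ to $v$, applies one instruction, and claims $v=t$. For the second, the players race. Prover wins this check iff $\mathit{succ}(s,t)$ holds.

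*The reduction.* It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter automaton, started with empty counters, has a run that visits its initial location infinitely often [2]. The program stores the location in its control state and represents counter $j$ by $\|z_j\|$. In each step, prover picks a transition.

- For a zero test on counter $j$, refuter may force prover to claim $z_j=\bar\emptyset$.
- For an increment or decrement, prover resets $u$ and applies as many instructions to it as she likes. Refuter may then demand the check of $\mathit{succ}(z_j,u)$ or of $\mathit{succ}(u,z_j)$, respectively. If she does not, $u$ is copied to $z_j$.

In the main part, the start of a step from the initial location has priority $2$. All other states have priority $1$.

If a recurring run exists, prover follows it and represents each number $n$ by $u_n$. She wins every check, and also the play without checks. Conversely, fix a winning strategy of prover and consider the play in which refuter never demands a check. Every check that refuter could have demanded succeeds. So the play describes a run, and this run is recurring because prover wins.

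The machine is fixed, so the reduction is computable. Passing to the dual program gives $\Pi^1_1$-hardness. ∎

## B Details on Section 4

### B.1 Details on Subsection 4.1

**Proof of Lemma 8.** We name the arguments of every function $X_1,X_2,\dots$ The control states are pairs $(t,p)$, where $t$ is a right-hand side or a subterm occurring in the system and $p$ is the player who claims it. The stack symbols are $\bot$, the argument tuples occurring in the system, and the tuples $\bar s_A$. The moves are as follows.

- At a test or at $D$, player $p$ wins iff the current value belongs to it.
- At $\neg t$, the play continues with $t$, claimed by the other player.
- At a disjunction, $p$ picks a disjunct. At $\Diamond_at$, she executes $a$ and continues with $t$.
- At a call $F'(\bar t)$, the tuple $\bar t$ is pushed and the play continues with the right-hand side of $F'$.
- At a search, $p$ pushes tuples $\bar s_A$ as long as she likes and then continues with the body $t$.
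- At $X_i$, the top tuple $\bar t$ is popped and the play continues with $t_i$. If the top symbol is $\bot$, the play exits at $i^+$ if $p$ is prover, and at $i^-$ otherwise.

The priority is $1$ if prover is the claimant and $0$ otherwise. So a player who pushes forever in one search loses. The initial state is the right-hand side of $F$, claimed by prover.

Say that a term $t$ *implements* a partial predicate $Z$ on a stack $\gamma$ if the following holds for both players $p$ and all $d$ where $Z$ is defined: $p$ wins from $((t,p),\gamma,d)$ iff $Z(d)=1$. Say that $\gamma$ *carries* $\bar Z$ if each $X_i$ implements $Z_i$ on $\gamma$. If $\bar t$ implements $\bar Z'$ on $\gamma$ componentwise, then $\bar t\gamma$ carries $\bar Z'$.

Let $t^\alpha$ be the meaning of $t$ at stage $\alpha$ of the iteration. At that stage, a function symbol denotes the supremum of the meanings of its right-hand side at the stages $\beta<\alpha$. We show that $t$ implements $t^\alpha(\bar Z)$ on every stack $\gamma$ that carries $\bar Z$. The proof is by induction on $\alpha$, with an inner induction on $t$. Only calls need an argument.

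Consider $F'(\bar t)$. By the inner hypothesis, $\bar t\gamma$ carries $\bar Z'=\bar t^\alpha(\bar Z)$. If the call is defined at $d$, then the right-hand side of $F'$, applied to $\bar Z'$, has the same value at $d$ at some stage $\beta<\alpha$. For an ordinary equation, the outer hypothesis applies.

For a search, the outer hypothesis and induction on $w$ show that the stack carries $\bar s^\beta_w(\bar Z')$ after the tuples for $w$ have been pushed. If the disjunction is $1$, the claimant pushes a witness and wins. If it is $0$, she loses after every $w$, and also if she never stops.

Finally, $\bot$ carries the total arguments of the procedure. ∎

### B.2 Details on Subsection 4.2

**Proof of Lemma 9.** (1) We use induction on $n$. We may assume that $c_0,\dots,c_n$ are distinct, since otherwise the chain has stopped and the statement is one for a smaller $n$. By the induction hypothesis, applying $\mathit{next}$ repeatedly to $\emptyset$ yields representations of $c_0,\dots,c_n$. The terms $f_l$ turn these into representations of the candidates of the first kind. The term $g_a(\bar s_w(\bar\emptyset))$ represents $E_{a,w}$, because $B\wedge V_w$ is total.

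Let $C$ represent a candidate of stage $n$ or one of $c_0,\dots,c_n$, and let $U$ represent $c_i$ with $i\le n$. By uniformity, $C\equiv U$ is $1$ throughout $R$ if the two sets are equal, and $0$ throughout $R$ otherwise.

Downward induction on $i$ shows that $\mathit{In}(C,U,X)$ is also defined and constant on $R$. It tells whether the set represented by $C$ is among $c_i,\dots,c_n$. For $i=n$, the recursive call is irrelevant, since its guard is $0$. Thus $\mathit{New}(C,X)$ tells whether that set is new.

It follows that all guards in $\mathit{Try}$ are defined and constant on $R$. Cases 1 to 3 go through the candidates of the first kind in the prescribed order. They use $\mathit{next}$ only on representations of $c_i$ with $i<n$. If none of these candidates is new, case 4 selects the first action $a$ for which some $E_{a,w}$ is new. If there is no such action, case 5 returns $c_n$, as required.

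Otherwise, let $w^*$ be the least word with $E_{a,w^*}$ new. Each call of $\mathit{Least}$ corresponds to two words of equal length. Below length $|w^*|$, case 3 of $\mathit{Least}$ applies. At length $|w^*|$, the call returns $E_{a,w^*}$ whenever one of the two words is $w^*$.

Let $y\in R$. If $y\in E_{a,w^*}$, choosing the letters of $w^*$ in the disjunctions shows that the initial call is $1$ at $y$. If $y\notin E_{a,w^*}$, choosing them in the conjunctions shows that it is $0$. So $\mathit{Try}(\emptyset,\emptyset,X)$ coincides with $c_{n+1}$ on $R$. The conjunct $\neg B$ makes $\mathit{next}(X)$ equal to $0$ on the rest of ${\downarrow}x$.

(2) If the chain stops, its members are closed under the operations $f_l$. So they form a finite Boolean algebra of subsets of $R$ that contains each $R\cap P$ and is closed under $U\mapsto R\cap\Diamond_aU$. By the assumption on the probes, it also contains $R\cap\Diamond_a\{g\}$ for every $g\in B$.

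Hence two values in the same atom pass the same tests, have $a$-successors in the same atoms, and have the same $a$-successors in $B$. Lying in the same atom, together with the identity on $B$, is thus a bisimulation. As the domain is reduced, all atoms are singletons. ∎

### B.3 Details on Subsection 4.3

**Proof of Lemma 10.** Let $B$ be the set of small values. It is finite and closed, and $B\neq D$.

For $g\in B$, the constant $\{g\}$ is definable. The procedure plays the bisimulation game between the data value and $g$, keeping the second side in its control state. Refuter either exhibits a test that separates the two sides, or makes a step on one side that prover has to match on the other. Prover wins the infinite plays. She wins exactly from the values bisimilar to $g$, that is, from $g$.

Let $\bar Y$ consist of these singletons. For the probes, take $\Delta=B$ and let the letter $g$ set the only component to $\{g\}$. Our machine has one register and the single instruction $X:=\widehat{\mathit{next}}(B,\bar Y,X)$.

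Fix $n$. Let $\mathcal F$ be the finite family of subsets of $D\setminus B$ obtained from $\emptyset$ and the sets $\neg B\wedge\Diamond_a\{g\}$ by applying the $f_l$ up to nesting depth $n+1$. Choose $x\notin B$ so that ${\downarrow}x$ meets $U\oplus U'$ for as few pairs $U,U'\in\mathcal F$ as possible, and let $R={\downarrow}x\setminus B$. By minimality, every $y\in R$ reaches the same symmetric differences as $x$.

Since $f_l(U,U')\cap R$ depends only on $U\cap R$ and $U'\cap R$ for subsets $U,U'$ of $D\setminus B$, the sets $c_0,\dots,c_n$ and all candidates of stages $0,\dots,n$ have the form $U\cap R$ with $U\in\mathcal F$. Hence these stages are uniform.

As $x$ is not small, $R$ is infinite. By Lemma 9(2), the chain does not stop. By Lemmas 8 and 9(1), the register represents $c_i$ after $i\le n$ steps. The orbit thus has more than $n$ elements, and $n$ was arbitrary. ∎

**Proof of Lemma 11.** The machine has four *inner* registers $V,L,X,\mathit{Err}$ and two *outer* registers $O,N$. We abbreviate
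$$\mathit{up}(L)=\Box^*(L\vee O)\vee\Box^*(L\vee\neg O),\qquad Z=\mathit{up}(L)\wedge\neg L .$$
The *inner instructions* are:

- (I1) $(L,X):=(\emptyset,\emptyset)$ and $(L,X):=(\mathit{up}(L),\emptyset)$;
- (I2) $X:=Z\wedge\mathit{next}(L,O,X)$;
- (I3) $V:=t$ and $\mathit{Err}:=t$, where $t$ is $\Diamond_aV$, or $\Diamond^*V$, or a Boolean combination of $Z,X,V,\mathit{Err}$ and the tests (one term for each Boolean function).

The probes of $\mathit{next}$ are given by these same instructions, with $\bar Y=O$ and with $V$ as the first component. This yields a finite, mutually recursive system. Inside the system, words of inner instructions are evaluated over partial predicates. The machine instead uses $\widehat{\mathit{next}}$ in (I2). By monotonicity and Lemma 8, the partial result of a word agrees with the machine's result wherever it is defined.

The machine also has the *outer instructions* $N:=\emptyset$, $N:=N\vee V$, and $O:=O\oplus\neg N$.

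Fix a finite closed set $H$. Plays that start in $H$ stay there, so we may carry out all computations in the reduced subdomain $H$. Lemmas 8 and 9 apply to it, as they do not use the initial value.

The *height* $h(d)\ge1$ is the largest number of strongly connected components on a path from $d$. The set $H_j$ of values of height at most $j$ is closed, and $H_0=\emptyset$. A value $d$ of height $j$ reaches values of all heights $1,\dots,j$, and ${\downarrow}d\setminus H_{j-1}$ is its strongly connected component. Let
$$O_i=\{d\in H\mid\min(h(d),i)\text{ is odd}\}.$$

Fix $i\ge1$ and assume $O=O_i$. Put $L_j=H_j$ for $j<i$, and $L_i=H$. Then $\mathit{up}(L_j)=L_{j+1}$ for $j<i$. Indeed, $O$ is constant on $L_{j+1}\setminus L_j$. A value outside $L_{j+1}$ reaches heights $j+1$ and $j+2\le i$, on which $O$ differs. Also $\mathit{up}(H)=H$.

***Claim 1.*** *Let $j<i$. Evaluate any word of inner instructions on empty registers over partial predicates. Then all inner registers are defined on $H_j$. Moreover, for each component $S$ of height $j$, the set $X\cap S$ belongs to the chain of $S$, taken with $B=H_{j-1}$.*

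We use induction on $j$, the case $j=0$ being empty. For $j\ge1$, the hypothesis shows that all probes are defined on $H_{j-1}$, so the chain of $S$ exists.

We continue by induction on the word. At all times, $L$ is one of the $L_l$, and $X$ is $0$ outside $Z$. Instructions (I1) and (I3) preserve the claim, since $H_j$ is closed. Consider (I2). If $L\neq H_{j-1}$, then $Z$ is disjoint from $S$, and the result on $S$ is $c_0=\emptyset$. If $L=H_{j-1}$, then $S\subseteq Z$, and $X$ represents a member of the chain of $S$. All stages are uniform, so Lemma 9(1) applies. This proves Claim 1.

***Claim 2.*** *For every $e$ of height $j\le i$, there is a word $\mathit{iso}(e)$ of inner instructions with the following property. When the machine executes it on arbitrary contents of the inner registers, it ends with $V=\{e\}$ and changes $\mathit{Err}$ only inside $L_j$.*

We use induction on $j$. Let $S$ be the component of $e$. By Claim 1, all probes are defined on $H_{j-1}$. By the hypothesis, the probe for $\mathit{iso}(g)$ coincides there with $\{g\}$, for every $g\in H_{j-1}$. The chain of $S$ stops because $S$ is finite. By Lemma 9(2), each $s\in S$ has an index $n(s)$ with $c_{n(s)}=\{s\}$.

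Let $\mathit{load}(s)$ be the word that resets $L$, applies $\mathit{up}$ to it $j-1$ times, and then executes (I2) $n(s)$ times. It leaves $V$ and $\mathit{Err}$ alone and makes $Z$ equal to $Z_j=L_j\setminus L_{j-1}$. It puts into $X$ a predicate $C_s\subseteq Z_j$ that does not depend on the earlier contents of the inner registers. By Lemmas 8 and 9(1), we have $C_s\cap S=\{s\}$.

We know nothing about $C_s$ outside $S$, so we verify it. Put $C_g=\{g\}$ for $g\in H_{j-1}$. Call $y\in Z_j$ *faulty* if one of the following holds:

- (a) $y$ lies in no $C_s$ with $s\in S$;
- (b) $y\in C_s$ for some $s\in S$, and a test separates $y$ from $s$;
- (c) $y\in C_s$ for some $s\in S$, and there are an action $a$ and a value $t\in S\cup H_{j-1}$ such that exactly one of $y\in\Diamond_aC_t$ and $s\to_at$ holds.

The word $\mathit{iso}(e)$ begins with $\mathit{load}(e)$ and $\mathit{Err}:=\mathit{Err}\wedge\neg Z$. For each of the finitely many possible faults, it then computes the affected values in $V$ and executes $\mathit{Err}:=\mathit{Err}\vee V$.

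- For (a), it executes $\mathit{load}(e)$ and $V:=Z$. Then it executes $\mathit{load}(s)$ and $V:=V\wedge\neg X$ for each $s$.
- For (b), it uses $\mathit{load}(s)$ and one Boolean instruction.
- For (c), it first puts $C_t$ into $V$. If $t\in S$, it uses $\mathit{load}(t)$ and $V:=X$. Otherwise it uses $\mathit{iso}(t)$. It continues with $V:=\Diamond_aV$ and $\mathit{load}(s)$. Finally it executes $V:=X\wedge\neg V$ if $s\to_at$, and $V:=X\wedge V$ otherwise.

The nested words $\mathit{iso}(t)$ change $\mathit{Err}$ only inside $H_{j-1}$, which is disjoint from $Z_j$. So $\mathit{Err}\cap Z_j$ ends up as the set of faulty values, and $\mathit{Err}$ is unchanged outside $L_j$. The word ends with
$$\mathit{load}(e);\quad V:=\mathit{Err}\wedge Z;\quad V:=\Diamond^*V;\quad V:=X\wedge\neg V .$$
Now $V$ consists of the members of $C_e$ that reach no faulty value.

We have $e\in V$. Indeed, ${\downarrow}e\subseteq S\cup H_{j-1}$, and every $C_t$ meets this set exactly in $t$. Conversely, let $x\in V$. Relate $y\in{\downarrow}x$ to $t\in S\cup H_{j-1}$ if $y\in C_t$. We check that this is a bisimulation.

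On $H_{j-1}$, the relation is the identity on a closed set. Let $y$ be related to $s\in S$. Since $y$ is not faulty, it passes the same tests as $s$. If $y\to_ay'$, then $y'$ lies in $L_j$ and is not faulty, so it lies in some $C_t$. By (c), $s\to_at$. If $s\to_at$, then $t\in S\cup H_{j-1}$, and by (c) $y$ has an $a$-successor in $C_t$.

So $x$ is bisimilar to $e$, and hence $x=e$. This proves Claim 2.

It remains to produce the sets $O_i$. Initially, $O=\emptyset=O_0$. Suppose $O=O_i$. The machine resets $N$ and executes $\mathit{iso}(e)$ followed by $N:=N\vee V$ for every $e\in H_i$. (For $i=0$, there is no such $e$.) Then $N=H_i$, and $O:=O\oplus\neg N$ turns $O_i$ into $O_{i+1}$. In the course of this iteration, $V$ takes the value $\{e\}$ for every $e\in H$. ∎

## C Details on Section 5

**Proof of Lemma 13.** Let $b$ bound the branching and put $m=\max(5,b+1)$. A *coloring* is a map $D\to\{1,\dots,m\}$. We store it in one register for each color other than $1$, so that empty registers give the constant coloring $1$. The machine holds two colorings $\kappa_0$ and $\kappa_1$.

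An instruction is given by $i\in\{0,1\}$, an even permutation $\pi$ of the colors, and a basic condition. The basic conditions are $D$, the tests, and "has an $a$-successor of $\kappa_{1-i}$-color $v$". The instruction applies $\pi$ to $\kappa_i(d)$ for every $d$ that satisfies the condition. This is expressible by modal terms.

In general, a *condition* is a map $c$ from colorings to predicates. It is *realizable for $i$* if for each even $\pi$ there is a word with the following effect on every pair of colorings: it applies $\pi$ to $\kappa_i$ on $c(\kappa_{1-i})$, and leaves everything else as it was. Basic conditions are realizable.

Realizable conditions are closed under Boolean operations. For the complement of $c$, apply $\pi$ everywhere and then $\pi^{-1}$ on $c$. For an intersection, apply $\pi$ on $c$, then $\sigma$ on $c'$, then $\pi^{-1}$ on $c$, and then $\sigma^{-1}$ on $c'$. This applies a commutator on $c\wedge c'$ and the identity elsewhere. As $m\ge5$, every even permutation is a product of commutators of even permutations.

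We show by induction that every modal predicate, viewed as a constant condition, is realizable for both values of $i$. Only $\Diamond_a\varphi$ remains to be treated. For a color $v$ and an even permutation $\sigma$, let $c_{v,\sigma}(\kappa)$ contain the values that have an $a$-successor of color $v$ after $\sigma$ has been applied to $\kappa$ on $\varphi$. This condition is realizable for $i$: apply $\sigma$ to $\kappa_{1-i}$ on $\varphi$, use a basic instruction on $\kappa_i$, and undo the first step with $\sigma^{-1}$.

It now suffices to show that, for every $\kappa$,
$$\Diamond_a\varphi=\bigwedge_v\bigvee_\sigma c_{v,\sigma}(\kappa).$$
If $d$ has an $a$-successor in $\varphi$, a suitable $\sigma$ gives this successor any color $v$. If it has none, no $\sigma$ changes the colors of its $a$-successors. These use at most $b<m$ colors, so some $v$ is missed.

Starting from empty registers, apply to $\kappa_0$ on $\varphi$ an even permutation that maps $1$ to $2$. The register for color $2$ then holds $\varphi$. ∎

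**Proof of Theorem 12.** Let $\mathit{dist}(U)$ be the length of a shortest path from $d_0$ into $U$. Every $n$ is the distance of a modal predicate. To see this, note that only finitely many values have distance below $n$. As $D$ is infinite, some value has distance exactly $n$. In a finitely branching system, non-bisimilar values are separated by a modal predicate [13]. A finite conjunction therefore separates this value from all closer ones.

We reduce from the halting problem for two-counter automata [19], using a program like the one for Proposition 5. Counter $j$ is now $\mathit{dist}(z_j)$ for a register $z_j$ that is initialized to $D$. For a zero test, refuter may query whether $d_0\in z_j$. For an increment or decrement, prover produces the new predicate with the machine of Lemma 13.

Refuter may then demand a check of $\mathit{dist}(U')=\mathit{dist}(U)+1$, where $U,U'$ are the old and the new predicate in the appropriate order. Let $\mathit{pre}(Y)=Y\vee\bigvee_a\Diamond_aY$. The check sets three registers $(Y^-,Y,Y')$ to $(\emptyset,U,U')$. Prover executes
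$$(Y^-,Y,Y'):=(Y,\mathit{pre}(Y),\mathit{pre}(Y'))$$
some number $n$ of times and then claims
$$d_0\in\neg Y^-\wedge Y\wedge\neg Y'\wedge\mathit{pre}(Y').$$
This claim holds iff $\mathit{dist}(U)=n$ and $\mathit{dist}(U')=n+1$.

All instructions are given by modal terms, so the queries of Lemma 4 have only finite plays. We give every state priority $1$ and let prover win at the halting location. As before, she wins iff the automaton halts. In the dual program, every state has priority $2$, and refuter wins iff the automaton halts.

We turn the dual program into an $\omega$-context-free game. Add a state of refuter that pops the whole stack, including $\bot$. Give prover a $\mathit{skip}$-move to this state from each of her positions. Prover is now never stuck, and refuter wins the dual program iff she can force the stack to become empty.

The terminals of the grammar are the rules of the program and a symbol $\#$. Each stack symbol $A$ is a non-terminal of refuter, with productions $A\to\langle q,A\rangle$ for all states $q$. The non-terminal $\langle q,A\rangle$ belongs to the owner of $q$. For each rule $r$ of the form $qA\xrightarrow{\mathit{cmd}}q'\eta$, it has the production $\langle q,A\rangle\to r\eta$ with command $\mathit{cmd}$. We add $S\to\bot T$ for the initial symbol, and $T\to\#T$. All remaining commands are $\mathit{skip}$.

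The Büchi automaton rejects exactly the words $r_1\cdots r_n\#^\omega$ in which $r_1$ starts in $q_0$ and every further rule starts in the state where its predecessor ends. Refuter thus loses if she ever announces a wrong state $q$. If she announces the right states, the derivation mirrors the program, and she wins iff the stack is emptied. ∎

## D Details on Section 6

**Proof of Theorem 14.** If $W$ is $\omega$-regular, the winning condition is an $\omega$-regular property of the sequence of rules. A product with a deterministic parity automaton then gives a pushdown parity game, which is decidable [25].

For the converse, regard the output so far as the data value. Thus $D=\Sigma^*$ and $\Diamond_aX=\{u\mid ua\in X\}$. We do not factor by bisimilarity. The output of a play is the limit of its values, so the winner still does not depend on a finite prefix of the play. The games are Borel and hence determined [17]. Duals are formed by complementing the labels, and priorities are renamed apart when procedures are combined. The proofs in Appendix A use nothing else about the winning condition, so Proposition 5 remains valid. It therefore suffices to show that $W$ is $\omega$-regular if all machines have finite orbits.

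Write $W^+=W$ and $W^-=\Sigma^\omega\setminus W$. Let $T^\pm(X)$ contain $u$ if some $\alpha\in W^\pm$ extends $u$ and has all its prefixes of length at least $|u|$ in $X$. Both operations are definable: prover outputs letters forever under the label $W$ or *not $W$*, and refuter may exit to $1^+$ before each letter.

Let $[X]$ be the set of infinite words with all prefixes in $X$. For prefix-closed $X$, the set $T^\pm(X)$ consists of the prefixes of words in $W^\pm\cap[X]$. Define
$$K_0^+=K_0^-=\Sigma^*,\qquad K^+_{n+1}=T^+(K^-_n),\qquad K^-_{n+1}=T^-(K^+_n).$$
These languages are prefix-closed, and both sequences decrease because $T^+$ and $T^-$ are monotonic.

Consider the machine with two registers that can load $(K_0^+,K_0^-)$, perform the above step, and apply any $\Diamond_a$ to both registers. Its orbit is finite. So each $K^\pm_n$ has finitely many right quotients and is therefore regular. Moreover, both sequences are constant from some index $n_0$ on.

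We have $K^+_{n_0}=K^+_{n_0+1}\subseteq K^-_{n_0}$, and symmetrically the reverse inclusion. Call the common language $K$. It is the set of prefixes of $W^+\cap[K]$, and also of $W^-\cap[K]$. These two sets are thus disjoint dense $G_\delta$ subsets of the compact space $[K]$. By Baire's theorem, $[K]=\emptyset$.

Let $\alpha\in W$, and take the least $n$ with $\alpha\notin[K^-_n]$. Then $1\le n\le n_0$ and $\alpha\in W^+\cap[K^-_{n-1}]$, so $\alpha\in[K^+_n]\setminus[K^-_n]$. Symmetrically, every $\alpha\notin W$ lies in some $[K^-_l]\setminus[K^+_l]$. Since both sequences decrease, no word lies in a difference of each kind. Hence
$$W=\bigcup_{n\le n_0}\big([K^+_n]\setminus[K^-_n]\big),$$
and this language is $\omega$-regular. ∎
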